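\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Discretization and approximation with an effective dimension beyond Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

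\begin{abstract}
Chkifa, Dolbeault, Krieg and Ullrich showed that the upper frame bound in the theorem of Batson, Spielman and Srivastava depends only on an effective dimension $M$. We ask what remains of this when the coefficients are measured in $\ell_q$, $1<q<2$, instead of $\ell_2$. For families of bounded functions, the answer involves a fractional power of the logarithm: in the worst case, discretizing the $L_2$-norm takes $M(\log M)^{2/q-1}$ weighted points, up to powers of $\log\log M$. The previous bound was $M\log M$, which is what independent points need. Our points come from a randomized barrier algorithm. They also give an error bound for least squares approximation whose power of the logarithm cannot be improved by any recovery method with constant oversampling.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Independent random points discretize the $L_2$-norm only after a logarithmic oversampling. The barrier method of Batson, Spielman and Srivastava~\cite{BSS} removes this logarithm on finite-dimensional spaces. Chkifa, Dolbeault, Krieg and Ullrich~\cite{CDKU} extended the method to a pair of families, the second of which may be infinite and enters only through an effective dimension.

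Let $\|\cdot\|_2$ be the norm of $L_2(D,\mu)$ and $|\cdot|_q$ the norm of $\ell_q$. For an at most countable family of functions $b=(b_k)_{k\in\II}$, we write $f_c=\sum_k c_kb_k$. In this notation, their result reads as follows.

\begin{prop}[\cite{CDKU}, Theorem 3]
\label{prop:CDKU}
Let $V_m\subset L_2(D,\mu)$ have dimension $m$, and let the Gram matrix $J$ of $b$ be positive definite with finite trace. Put $\lambda=\lambda_{\max}(J)$ and $M=\Tr(J)/\lambda$. For $n\ge m$, one can find $x_1,\dots,x_n\in D$ and $w_1,\dots,w_n>0$ with
\begin{align*}
\sum_{i=1}^n w_i|f(x_i)|^2&\ge\Big(1-\sqrt{\tfrac{m-1}{n}}\,\Big)^2\|f\|_2^2, && f\in V_m,\\
\sum_{i=1}^n w_i|f_c(x_i)|^2&\le\Big(1+\sqrt{\tfrac{M-1}{n}}\,\Big)^2\lambda\,|c|_2^2, && c\in\ell_2(\II).
\end{align*}
\end{prop}

A dimension belongs to a linear space, but an effective dimension depends on a norm as well. One can therefore ask a question about Proposition~\ref{prop:CDKU} that does not arise for the theorem of~\cite{BSS}: \emph{does this norm have to be Hilbertian?}

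We answer the question for the $\ell_q$-norms. From now on, $(D,\mu)$ is a probability space, functions are measurable, complex-valued and defined at every point, and
\[
1<q\le2,\qquad \frac1p+\frac1q=1,\qquad \gamma:=\frac2q-1=1-\frac2p\in[0,1).
\]
For a family $b$ of bounded functions, we set
\begin{equation}\label{eq:def}
T:=\Big(\sum_{k\in\II}\|b_k\|_\infty^p\Big)^{2/p},\qquad
\lambda:=\sup_{|c|_q\le1}\|f_c\|_2^2,\qquad M:=\frac T\lambda ,
\end{equation}
and assume that $T<\infty$ and $\lambda>0$. Then $f_c$ converges uniformly for $c\in\ell_q$. For $q=2$ and functions of constant modulus, $M$ is the effective dimension from Proposition~\ref{prop:CDKU}. The letters $C$ and $C_q$ stand for constants that are absolute or depend only on $q$, and may change from line to line.

To our knowledge, the best result available for $q<2$ concerns independent points. It is due to Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann, following \cite{GR,Rud}, and holds in every Banach space with modulus of convexity of power type two. For $\ell_q$, it gives the following.

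\begin{prop}[\cite{GMPT}, Theorem 2]
\label{prop:GMPT}
If $x_1,\dots,x_n$, $n\ge2$, are independent with law $\mu$, then
\[
\E\sup_{|c|_q\le1}\Big|\frac1n\sum_{i=1}^n|f_c(x_i)|^2-\|f_c\|_2^2\Big|
\le C_q\bigg(\sqrt{\frac{M\log n}{n}}+\frac{M\log n}{n}\bigg)\lambda .
\]
\end{prop}

Our first result is that a good choice of points and weights removes a fixed power of this logarithm.

\begin{theorem}
\label{thm:main}
Let $V_m\subset L_2(D,\mu)$ have dimension $m\geq1$, let $b$ be as in \eqref{eq:def}, and let $n\ge C_0m$, where $C_0\ge16$ is an absolute constant. Then there are $x_1,\dots,x_n\in D$ and weights $0<w_i\le 4/n$ with
\begin{align*}
\tfrac12\|f\|_2^2\le\sum_{i=1}^n w_i|f(x_i)|^2&\le\tfrac32\|f\|_2^2, && f\in V_m,\\
\sum_{i=1}^n w_i|f_c(x_i)|^2&\le\Big(\frac32+C_q\,\frac Mn\,(\log n\,\log\log n)^{\gamma}\Big)\lambda\,|c|_q^2, && c\in\ell_q(\II).
\end{align*}
\end{theorem}

Our second result is that the remaining power is necessary, already when $V_m$ is the space of constants.

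\begin{theorem}
\label{thm:lower}
Let $1<q<2$. For every sufficiently large $n$, there are a finite probability space and a finite family $b$ of functions of constant modulus, with $T=1$ and $M\ge n$, such that the following holds. For all $x_1,\dots,x_n\in D$ and all real weights with $\sum_i w_i\ge\frac12$, some $c\ne0$ satisfies
\[
\sum_{i=1}^n w_i|f_c(x_i)|^2\ge\frac1{C_q}\,\frac Mn\,\Big(\frac{\log n}{\log\log n}\Big)^{\gamma}\lambda\,|c|_q^2 .
\]
\end{theorem}

Thus the analogue of Proposition~\ref{prop:CDKU} fails for every $q\in(1,2)$, whatever constants one allows, and the loss is $(\log n)^{2/q-1+o(1)}$. Letting $q\to1$, we also see that no choice of points and weights lowers the exponent of the logarithm in Proposition~\ref{prop:GMPT} for all the spaces covered by~\cite{GMPT}.

\begin{remark}[What is left open]
The two theorems differ by a factor $(\log\log n)^{2\gamma}$, and we do not close this gap. Also, one may wish to replace $T$ by the smaller quantity $\int|b(x)|_p^2\,d\mu(x)$. This makes no difference in Theorem~\ref{thm:lower}, but we do not know whether Theorem~\ref{thm:main} remains true. A change of density does allow one to replace $\|b_k\|_\infty$ by $\|b_k/\sqrt\varrho\|_\infty$, for any probability density $\varrho>0$, with weights $w_i\le4/(n\varrho(x_i))$.
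\end{remark}

\begin{remark}
The logarithm has recently been removed from the discretization of the $L_q$-\emph{norm} on finite-dimensional spaces, for $q=1$ in~\cite{RR} and for $1<q<2$ in~\cite{DK}. Our problem is different: we keep the $L_2$-norm and change the geometry of the class.
\end{remark}

For Theorem~\ref{thm:main}, we cut the coefficients at a threshold. The small ones form a Hilbert class, which a barrier controls. The large ones form a class of small relative entropy, which independent points control. One algorithm serves both, because a suitably randomized barrier method is at least as good as independent sampling for every convex criterion. The main work is to bound the products of the two parts without losing another logarithm. For Theorem~\ref{thm:lower}, we use a Rademacher chaos whose order grows like $\log\log n$. The origins of the tools are given where they are used.

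Section~\ref{sec:discretization} contains a two-sided form of Theorem~\ref{thm:main} and the resulting number of points, and Section~\ref{sec:sampling} treats sampling recovery. The main proofs are in Section~\ref{sec:proof}, and Section~\ref{sec:construction} summarizes the algorithm.

\section{Norm discretization}
\label{sec:discretization}

Theorem~\ref{thm:main} follows from an inequality for the sum of an $\ell_q$-class and a Hilbert class. The latter is given by an at most countable family $a=(a_j)$ with
\[
\sum_j|a_j(x)|^2<\infty\ \text{ for all }x\in D
\qquad\text{and}\qquad
0<T_a:=\sum_j\|a_j\|_2^2<\infty .
\]
We write $h_u=\sum_ju_ja_j$ for $u\in\ell_2$. For $c\in\ell_q$, let
\[
[c]:=\sup_{A\subset\II}\Big\|\sum_{k\in A}c_kb_k\Big\|_2 .
\]
We always have $[c]^2\le\lambda|c|_q^2$, and $[c]=\|f_c\|_2$ if the $b_k$ are orthogonal.

\begin{theorem}
\label{thm:two-sided}
Let $n\ge3$ and $0<\eps\le\frac12$, and put
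\[
L=\eps^{-2}\log n\qquad\text{and}\qquad\Lambda=L\,(p+\log L).
\]
There are $x_1,\dots,x_n\in D$ and weights $0<w_i\le4/n$ such that every $f=h_u+f_c$, with $u\in\ell_2$ and $c\in\ell_q$, satisfies
\begin{equation}\label{eq:two-sided}
\Big|\sum_{i=1}^nw_i|f(x_i)|^2-\|f\|_2^2\Big|
\le\eps\big(\|h_u\|_2^2+[c]^2\big)+\frac{C}{\eps n}\Big(T_a|u|_2^2+T\Lambda^\gamma|c|_q^2\Big).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eps=\frac14$ and let $a$ be an orthonormal basis of $V_m$, so that $T_a=m$ and $\|h_u\|_2=|u|_2$. For $c=0$ and $C_0$ large enough, \eqref{eq:two-sided} gives the first claim. For $u=0$, it gives the second, since $\Lambda\le C_q\log n\log\log n$ for $n\ge16$.
\end{proof}

Let $N_q(M)$ be the least $n$ such that every family $b$ of effective dimension at most $M$, on any probability space, admits $n$ points and nonnegative weights with
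\begin{equation}\label{eq:quarter}
\Big|\sum_{i=1}^nw_i|f_c(x_i)|^2-\|f_c\|_2^2\Big|\le\frac\lambda4\,|c|_q^2,\qquad c\in\ell_q .
\end{equation}

\begin{coro}
\label{coro:number}
For $1<q<2$ and all sufficiently large $M$,
\[
\frac1{C_q}\,M\Big(\frac{\log M}{\log\log M}\Big)^{2/q-1}\le N_q(M)\le C_q\,M\,(\log M\,\log\log M)^{2/q-1}.
\]
\end{coro}

\begin{proof}
The upper bound is Theorem~\ref{thm:two-sided} with $u=0$ and $\eps=\frac18$.

For the lower bound, let $n=\max\{N_q(M),\lceil M\rceil\}$. Take the family from Theorem~\ref{thm:lower}, for which $\|f_c\|_2^2\le|c|_q^2/n$, and add the constant function $\sqrt{2/M}$ to it. The enlarged family has $T\le2$ and $2/M\le\lambda\le4/M$. Its effective dimension is thus at most $M$, and \eqref{eq:quarter} holds for some $n$ points and weights. Testing with the constant function gives $\sum_iw_i\ge\frac12$. Theorem~\ref{thm:lower} and \eqref{eq:quarter} then imply
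\[
\frac1{C_q\,n}\Big(\frac{\log M}{\log\log M}\Big)^\gamma\le\frac54\lambda\le\frac5M .
\]
For large $M$, this forces $n>\lceil M\rceil$, and so $n=N_q(M)$.
\end{proof}

\begin{example}
Independent points do need the full logarithm under assumption~\eqref{eq:def}. The case $d=1$ of Lemma~\ref{lem:chaos} gives a family on $N$ points with $T=1$ and $1/N\le\lambda\le(p-1)/N$, in which the indicator of each point has the form $f_c$ with $|c|_q=1$. If $\frac14$ in \eqref{eq:quarter} is replaced by a number below $1/(p-1)$, every point has to be sampled. With i.i.d.\ points from any distribution, this takes at least of the order of $N\log N\ge M\log M$ draws.
\end{example}

\begin{remark}[Selecting characters]
\label{rem:characters}
Let $b$ be the Walsh system on $\mathbb F_2^s$ and $n=2^{s-1}$. Applying \eqref{eq:two-sided} to the indicator of an affine subspace $Q$ that avoids the points, we get $|Q|^\gamma\le C\Lambda^\gamma$ for $\eps=\frac12$. Bourgain observed that there is always such a $Q$ with $|Q|\gtrsim s$, see \cite[Appendix]{GMPT}. His example therefore already shows that the exponent in \eqref{eq:two-sided} cannot be lowered. It says nothing about Theorem~\ref{thm:main} or Corollary~\ref{coro:number}, since here $T\Lambda^\gamma/n$ is polynomially smaller than $\lambda=1$. The product $\log n\log\log n$ also occurs in Talagrand's theorem on proportional sets of characters~\cite{Tal}; see \cite{BIK2,GMPT} for later work on that problem.
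\end{remark}

\section{Sampling recovery}
\label{sec:sampling}

Consider the class
\[
F=\{g+f_c\colon g\in V_m,\ |c|_q\le1\},
\]
data $y_i=f(x_i)+e_i$ with arbitrary errors $e_i\in\C$, and the least squares approximation
\[
\tilde f=\argmin_{g\in V_m}\sum_{i=1}^nw_i|y_i-g(x_i)|^2 .
\]

\begin{coro}
\label{coro:recovery}
For $n\ge C_0m$ and the points and weights of Theorem~\ref{thm:main}, every $f\in F$ satisfies
\[
\|f-\tilde f\|_2\le3\sqrt\lambda+C_q\sqrt{\frac Tn}\,(\log n\,\log\log n)^{\frac1q-\frac12}+3\Big(\frac1n\sum_{i=1}^n|e_i|^2\Big)^{1/2}.
\]
\end{coro}

\begin{proof}
Write $f=g+f_c$ and let $\|\cdot\|_w$ be the weighted discrete norm. Then $\tilde f-g$ is the orthogonal projection of the data $f_c(x_i)+e_i$ onto $V_m$ for this norm. Hence
\[
\|f-\tilde f\|_2\le\|f_c\|_2+\|\tilde f-g\|_2\le\sqrt\lambda+\sqrt2\,\big(\|f_c\|_w+\|e\|_w\big).
\]
Now insert the upper frame bound and $w_i\le4/n$.
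\end{proof}

A large upper frame bound need not cause a large error, so Theorem~\ref{thm:lower} leaves room for a better method. The next theorem rules this out.

\begin{theorem}
\label{thm:lower-recovery}
Let $1<q<2$ and $r\in\N$. For every sufficiently large $m$, there are a space $V_m$ of dimension at most $m$ and a family $b$ with $T=1$ and $\lambda\le1/m$ such that, for any $rm$ points, some $f\in F$ vanishes at all of them and satisfies
\[
\|f\|_2\ge\frac1{C_{q,r}\sqrt m}\Big(\frac{\log m}{\log\log m}\Big)^{\frac1q-\frac12}.
\]
\end{theorem}

As $f$ and $-f$ produce the same data, this bounds the worst-case error of every deterministic algorithm that uses $rm$ function values, including nonlinear and adaptive ones.

\begin{remark}[Comparison with earlier results]
For $q=2$, the error is $O(\sqrt\lambda+\sqrt{T/m})$ with $O(m)$ points by \cite{CDKU,DKU}. Theorem~\ref{thm:lower-recovery} shows that this is false for every $q\in(1,2)$. Independent points, analysed through Proposition~\ref{prop:GMPT}, give the factor $\sqrt{\log n}$ in Corollary~\ref{coro:recovery} and in general require $n\gtrsim m\log m$.

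One cannot obtain the corollary by enclosing the class in a Hilbert ball. Let $(\eta_k)_{k\ge0}$ be a uniformly bounded orthonormal system and $b_k=\sigma_k\eta_k$ for $k\ge m$. A reproducing kernel Hilbert space whose unit ball contains all $b_k$ has trace at least $\sum_{k\ge m}\sigma_k^2$, whereas Corollary~\ref{coro:recovery} only needs $\sum_k\sigma_k^p<\infty$.
\end{remark}

\section{Proofs of Theorems~\ref{thm:two-sided}, \ref{thm:lower} and~\ref{thm:lower-recovery}}
\label{sec:proof}

\subsection{Standard facts}

Let $\mathcal P$ be the set of bounded, positive and boundedly invertible operators on real $\ell_2$, and let $\preccurlyeq$ be the semidefinite order. Below, $B\in\mathcal P$, and $J\succcurlyeq0$ has finite trace.

\begin{enumerate}[(i)]
\item\label{f:trace} We have $J\preccurlyeq\Tr(JB^{-1})\,B$, because the norm of $B^{-1/2}JB^{-1/2}$ is at most its trace.
\item\label{f:SM} (Sherman--Morrison) If $X\in\mathcal P$, $v\in\ell_2$ and $w\in\R$ satisfy $1+wv^\top Xv>0$, then $X^{-1}+wvv^\top$ lies in $\mathcal P$ and has inverse $X-wXvv^\top X/(1+wv^\top Xv)$.
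\item\label{f:convex} If $\zeta\in\R$, $B+\zeta J\in\mathcal P$ and $X=(B+\zeta J)^{-1}$, then
\[
B^{-1}=X+\zeta XJX+\zeta^2XJB^{-1}JX\succcurlyeq X+\zeta XJX .
\]
\item\label{f:Hoeffding} (Hoeffding) A random variable $U\in[-1,1]$ satisfies $\log\E e^{sU}\le s\,\E U+s^2/2$ for all $s\in\R$.
\item\label{f:Bonami} (Bonami~\cite{Bon}) If $P$ is a multilinear polynomial of degree $d$ in independent uniform signs and $p\ge2$, then $\|P\|_{L_p}\le(p-1)^{d/2}\|P\|_{L_2}$. The complex case follows from the real one by the triangle inequality in $L_{p/2}$.
\end{enumerate}

We write $\mu(f)$ for $\int f\,d\mu$. All suprema below can be restricted to countable dense sets, and are therefore measurable.

\subsection{A randomized barrier method}
\label{subsec:barrier}

In this subsection and the next, everything is real. We fix $n\ge3$, $0<\theta\le\frac12$ and a measurable map $v\colon D\to\ell_2$, and put
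\[
J=\int vv^\top d\mu,\qquad\tau=\Tr(J),\qquad\alpha=\frac{64\,\tau}{\theta n},\qquad
\rho_0(x)=\frac14\Big(1+\frac{|v(x)|_2^2}\tau\Big),
\]
assuming $0<\tau<\infty$. Note that $\mu(\rho_0)=\frac12$.

We use the potential $\Psi(B)=\Tr(JB^{-1})$ of~\cite{CDKU} for both barriers, and draw the points at random as in \cite{CD,LS}. A deterministic two-sided bound in terms of the trace was proved in~\cite{CNW}.

Start from $B_0^+=B_0^-=\alpha I$, and write $\Psi_i=\Psi(B_i^+)+\Psi(B_i^-)$. For a sign $\sigma=\pm1$, let $\zeta_\sigma=(\theta-\sigma)/n$. Step $i$ is called \emph{active} if $\Psi_{i-1}\le\theta n/8$. In that case we set
\begin{equation}\label{eq:density}
X^\sigma=(B^\sigma_{i-1}+\zeta_\sigma J)^{-1},\qquad
\rho_i(x)=\rho_0(x)+\frac{v(x)^\top(X^++X^-)v(x)}{2\Tr\big(J(X^++X^-)\big)},
\end{equation}
and otherwise we set $\rho_i=2\rho_0$. We then draw $x_i$ from the probability measure $\rho_i\,d\mu$ and put $w_i=1/(n\rho_i(x_i))\le4/n$. After an active step, we update
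\begin{equation}\label{eq:update}
B_i^\sigma=B^\sigma_{i-1}+\zeta_\sigma J+\sigma w_i\,v(x_i)v(x_i)^\top ,
\end{equation}
and after any other step we keep $B_i^\sigma=B^\sigma_{i-1}$. The output is $\hat\mu=\sum_{i=1}^nw_i\delta_{x_i}$.

\begin{lemma}
\label{lem:barrier}
The procedure is well defined. With probability at least $\frac34$, every function $h=u^\top v$ with $u\in\ell_2$ satisfies
\begin{equation}\label{eq:A}
|(\hat\mu-\mu)(h^2)|\le\theta\,\mu(h^2)+\alpha|u|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Consider an active step with $B^\pm_{i-1}\in\mathcal P$, and abbreviate $B=B^\sigma_{i-1}$, $X=X^\sigma$ and $v_i=v(x_i)$. By \eqref{f:trace}, $J\preccurlyeq\frac n2B$. Since $\zeta_\sigma\ge-1/n$, we get $B+\zeta_\sigma J\succcurlyeq\frac12B$, so $X$ exists and $X\preccurlyeq2B^{-1}$. The choice of $\rho_i$ gives
\[
r:=w_i\,v_i^\top Xv_i\le\frac2n\Tr\big(J(X^++X^-)\big)\le\frac4n\Psi_{i-1}\le\frac\theta2 .
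\]
In particular, $-\sigma/(1+\sigma r)\le\theta-\sigma$. By \eqref{f:SM}, we have $B_i^\sigma\in\mathcal P$ and
\[
\Psi(B_i^\sigma)=\Tr(JX)-\frac{\sigma w_i\,v_i^\top XJXv_i}{1+\sigma r}
\le\Tr(JX)+(\theta-\sigma)\,w_i\,v_i^\top XJXv_i .
\]
Given the past, $w_iv_iv_i^\top$ has mean $J/n$. The conditional mean of the right-hand side is therefore $\Tr(JX)+\zeta_\sigma\Tr(JXJX)$, which is at most $\Psi(B)$ by \eqref{f:convex}.

It follows that $\E\Psi_n\le\Psi_0=\theta n/32$, and so $\Psi_n\le\theta n/8$ with probability at least $\frac34$. On this event all steps were active, since the potential is frozen once it exceeds $\theta n/8$. Hence
\[
B_n^\sigma=\alpha I+\theta J+\sigma\Big(\sum_{i=1}^nw_iv_iv_i^\top-J\Big)\succcurlyeq0
\]
for both signs, which is \eqref{eq:A}.
\end{proof}

The points $x_i$ are dependent, but the term $\rho_0$ hides an independent sample among them. Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of the points. Put $\tilde x_i=x_i$ if $U_i\le\rho_0(x_i)/\rho_i(x_i)$, and $\tilde x_i=*$ otherwise, where $*\notin D$. Define
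\[
\tilde\mu=\sum_{i\colon\tilde x_i\ne*}\frac{\delta_{\tilde x_i}}{n\rho_0(\tilde x_i)} .
\]

\begin{lemma}
\label{lem:thinning}
The variables $\tilde x_1,\dots,\tilde x_n$ are i.i.d. For every integrable $f$, we have $\E\,\tilde\mu(f)=\mu(f)$ and $\E[\tilde\mu(f)\mid x_1,\dots,x_n]=\hat\mu(f)$.
\end{lemma}

\begin{proof}
Given $(x_j,U_j)_{j<i}$, the probability that $\tilde x_i$ lies in a measurable set $A\subset D$ is $\int_A\rho_0\,d\mu$, whatever the past. This proves the first two claims. Given all the points, $x_i$ is kept with probability $\rho_0(x_i)/\rho_i(x_i)$, which proves the third.
\end{proof}

\subsection{Adding a class of small relative entropy}

Let $\nu$ be a probability vector with positive entries on an at most countable set, and let $\kappa\ge1$. We denote by $\Pi$ the set of probability vectors $\pi$ with
\[
\KL(\pi\|\nu):=\sum_k\pi_k\log\frac{\pi_k}{\nu_k}\le\kappa .
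\]

\begin{prop}
\label{prop:sum}
Let $\phi_k\colon D\to[-1,1]$ be such that $\mathcal G=\{\sum_k\pi_k\phi_k\colon\pi\in\Pi\}$ contains $0$. With probability at least $\frac12$, we have
\[
\big|(\hat\mu-\mu)\big((h+g)^2\big)\big|\le4\theta\,\mu(h^2+g^2)+\frac C{\theta n}\Big(\tau|u|_2^2+\beta^2\,\frac{\kappa\log n}{\theta^2}\Big)
\]
for all $h=u^\top v$, all $\beta>0$ and all $g\in\beta\mathcal G$.
\end{prop}

We first work on a fixed sample. In the next three lemmas, the $\phi_k$ are vectors in $[-1,1]^n$, we write $\mathcal T=\{\sum_k\pi_k\phi_k\colon\pi\in\Pi\}$, and the vectors $v_i\in\ell_2$ satisfy $|v_i|_2^2\le\tau$.

The elements of $\mathcal T$ are described by words in the $2n+1$ letters $(i,\sigma)$, with $1\le i\le n$ and $\sigma=\pm1$, and $\#$. A word is read from left to right, starting from $\pi'=\nu$ and $s=1$:
\begin{itemize}
\item the letter $(i,\sigma)$ multiplies each $\pi'_k$ by $\exp(\sigma2^{-s}\phi_{k,i})$, after which $\pi'$ is renormalized;
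\item the letter $\#$ records the vector $t^{(s)}=\sum_k\pi_k'\phi_k$ and increases $s$ by one.
\end{itemize}
Let $\mathcal W_s$ be the set of words that end with their $s$-th letter $\#$, and let $|W|$ be the length of $W$. This encoding is a form of the entropic descent that Burstein, Iosevich and Krause~\cite{BIK1} use for restricted isometries. The rounding by magnitude in Lemma~\ref{lem:signs} is also used there, and goes back to \cite{Bou,HR}.

\begin{lemma}
\label{lem:code}
For every $t\in\mathcal T$, there are words $W_s\in\mathcal W_s$, each a prefix of the next, with
\[
|t-t^{(s)}|_\infty\le2^{-s}\quad\text{for all }s\ge1
\qquad\text{and}\qquad\sum_{s\ge1}4^{-s}|W_s|\le4\kappa .
\]
\end{lemma}

\begin{proof}
Write $t=\sum_k\pi_k\phi_k$ with $\pi\in\Pi$, and let $t'=\sum_k\pi_k'\phi_k$ be the current vector. At level $s$, append a letter $(i,\sigma)$ with $\sigma(t_i-t_i')>2^{-s}$ as long as there is one, and then append $\#$. By \eqref{f:Hoeffding}, each letter $(i,\sigma)$ changes $\KL(\pi\|\pi')$ by
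\[
-\sigma2^{-s}t_i+\log\sum_k\pi_k'e^{\sigma2^{-s}\phi_{k,i}}\le-\sigma2^{-s}(t_i-t_i')+\tfrac124^{-s}\le-\tfrac124^{-s}.
\]
Relative entropy is nonnegative, so the numbers $k_s$ of such letters at level $s$ satisfy $\sum_s4^{-s}k_s\le2\kappa$. Hence
\[
\sum_s4^{-s}|W_s|=\tfrac43\sum_s4^{-s}(k_s+1)\le\tfrac43\big(2\kappa+\tfrac13\big)\le4\kappa.\qedhere
\]
\end{proof}

Encoding the Hilbert class in the same way would cost a factor $\log n$. Instead, we replace its values by predictions that depend on earlier signs only. The tool is the regret bound of Vovk~\cite{Vov} and Azoury and Warmuth~\cite{AW}.

\begin{lemma}
\label{lem:VAW}
Let $\eta>0$ and $y_1,\dots,y_N\in\R$, and define
\[
A_i=\frac\tau\eta I+\eta\sum_{j\le i}v_jv_j^\top,\qquad Y_i=\sum_{j\le i}y_jv_j,\qquad z_i=v_i^\top A_i^{-1}Y_{i-1}.
\]
Then, for all $u\in\ell_2$ and $h_i=u^\top v_i$,
\[
\sum_{i=1}^N(2y_ih_i-\eta h_i^2)-\frac\tau\eta|u|_2^2\le\sum_{i=1}^N(2y_iz_i-\eta z_i^2+\eta y_i^2).
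\]
\end{lemma}

\begin{proof}
The left-hand side equals $2u^\top Y_N-u^\top A_Nu\le Y_N^\top A_N^{-1}Y_N$. Moreover,
\[
Y_i^\top A_i^{-1}Y_i=Y_{i-1}^\top A_i^{-1}Y_{i-1}+2y_iz_i+y_i^2\,v_i^\top A_i^{-1}v_i .
\]
The last term is at most $\eta y_i^2$. By \eqref{f:convex}, applied to $A_i=A_{i-1}+\eta v_iv_i^\top$, the first term is at most $Y_{i-1}^\top A_{i-1}^{-1}Y_{i-1}-\eta z_i^2$. Summing over $i$ gives the claim.
\end{proof}

We now apply this bound with the indices ordered by the scale of $|t_i|$, from large to small. The predictions at one scale then depend only on the word for that scale.

\begin{lemma}
\label{lem:signs}
Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and write $h_i=u^\top v_i$. Then
\[
\E\sup_{t\in\mathcal T,\,u\in\ell_2}\bigg\{\sum_{i=1}^n\xi_i(t_i^2+2t_ih_i)-\theta\sum_{i=1}^n(t_i^2+h_i^2)-\frac{8\tau}\theta|u|_2^2\bigg\}\le C\,\frac{\kappa\log n}{\theta^3}.
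\]
\end{lemma}

\begin{proof}
Let $\eta=\theta/8\le\frac1{16}$.

\emph{Step 1: one word.} A word $W\in\mathcal W_s$ determines $t^{(1)},\dots,t^{(s)}$, and hence the disjoint sets
\[
I_j=\big\{i\notin I_1\cup\dots\cup I_{j-1}\colon\ 2^{-j}\le\eta|t_i^{(j)}|\le3\cdot2^{-j}\big\},\qquad 1\le j\le s.
\]
Put $\tilde t_i=t_i^{(j)}$ for $i\in I_j$. List the elements of $I_1$ in increasing order, then those of $I_2$, and so on. Let $z_i$ be the numbers from Lemma~\ref{lem:VAW} for this list and for $y_i=\xi_i\tilde t_i$. Each $z_i$ depends only on the signs listed before $i$, and does not change when the word is extended. Define
\[
r_i=\tilde t_i+2z_i\qquad\text{and}\qquad S_W=\sum_{i\in I_s}\Big(\xi_i\tilde t_ir_i-\frac\eta5r_i^2\Big).
\]
With $\omega_s=4^s\eta^3/23$, we have $\omega_s\tilde t_i^{\,2}/2\le9\eta/46\le\eta/5$ for $i\in I_s$. Integrating the signs one at a time by \eqref{f:Hoeffding}, starting from the end of the list, we obtain $\E e^{\omega_sS_W}\le1$.

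\emph{Step 2: all words.} There are $(2n+1)^l$ words of length $l$. Therefore
\[
Z:=\sum_{s\ge1}\sum_{W\in\mathcal W_s}(4n+2)^{-|W|}e^{\omega_sS_W}
\]
satisfies $\E Z\le1$, and $\omega_sS_W\le|W|\log(4n+2)+Z$ for all $W\in\mathcal W_s$. For the words that Lemma~\ref{lem:code} assigns to any $t\in\mathcal T$, this gives
\begin{equation}\label{eq:allwords}
\sum_{s\ge1}S_{W_s}\le\frac{23}{\eta^3}\big(4\kappa\log(4n+2)+Z\big).
\end{equation}

\emph{Step 3: a pointwise bound.} Fix $u$, $t$ and the words $W_s$ of $t$. If $t_i\ne0$, there is a first $s$ with $\eta|t_i^{(s)}|\ge2^{-s}$, and $s>1$ because $|t_i^{(1)}|\le1$. Then
\[
\eta|t_i^{(s)}|\le\eta|t_i^{(s-1)}|+3\eta2^{-s}\le3\cdot2^{-s},
\]
and so $i\in I_s$. We may thus restrict all sums to $i\in\bigcup_sI_s$. For $i\in I_s$, we have $|t_i-\tilde t_i|\le2^{-s}\le\eta|\tilde t_i|$, which implies
\[
\xi_i(t_i^2+2t_ih_i)\le\xi_i\tilde t_i^{\,2}+2\xi_i\tilde t_ih_i+4\eta\tilde t_i^{\,2}+\eta h_i^2 .
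\]
We sum over $i$, apply Lemma~\ref{lem:VAW} to $\sum_i2\xi_i\tilde t_ih_i$, and use $r_i^2\le5(\tilde t_i^{\,2}+z_i^2)$. This yields
\begin{align*}
\sum_i\xi_i(t_i^2+2t_ih_i)
&\le\sum_i\big(\xi_i\tilde t_ir_i-\eta z_i^2+5\eta\tilde t_i^{\,2}+2\eta h_i^2\big)+\frac\tau\eta|u|_2^2\\
&\le\sum_sS_{W_s}+\sum_i\big(6\eta\tilde t_i^{\,2}+2\eta h_i^2\big)+\frac\tau\eta|u|_2^2 .
\end{align*}
Since $|\tilde t_i|\le|t_i|/(1-\eta)$, we have $6\eta\tilde t_i^{\,2}\le\theta t_i^2$. The supremum in the lemma is therefore at most the right-hand side of \eqref{eq:allwords}, and we take expectations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
By homogeneity, we may take $\beta=1$. For $g\in\mathcal G$ and $h=u^\top v$, let $P=g^2+2gh$ and $Q=g^2+h^2$. For a finitely supported measure $\mu'$, define
\[
\Phi^\pm(\mu')=\sup_{g,u}\Big\{\pm(\mu'-\mu)(P)-\theta(\mu'+\mu)(Q)-\alpha|u|_2^2\Big\}\ge0 .
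\]
This is a supremum of affine functions of $\mu'$. Let $\tilde\mu'$ be an independent copy of $\tilde\mu$, with points $\tilde x_i'$. By Lemma~\ref{lem:thinning} and two applications of Jensen's inequality,
\[
\E\Phi^\pm(\hat\mu)\le\E\Phi^\pm(\tilde\mu)\le\E\sup_{g,u}\Big\{\pm(\tilde\mu-\tilde\mu')(P)-\theta(\tilde\mu+\tilde\mu')(Q)-\alpha|u|_2^2\Big\}.
\]
Put $\bar P=P/(4\rho_0)$ and $\bar Q=Q/(4\rho_0)$, both extended by zero at $*$, so that $\tilde\mu(P)=\frac4n\sum_i\bar P(\tilde x_i)$. We symmetrize while keeping the negative term, as in~\cite{LRS}. Exchanging $\tilde x_i$ and $\tilde x_i'$ preserves their joint law and the measure $\tilde\mu+\tilde\mu'$, and changes the sign of $\bar P(\tilde x_i)-\bar P(\tilde x_i')$. Inserting random signs and splitting the supremum into two halves with the same law, we get
\[
\E\Phi^\pm(\hat\mu)\le\frac8n\,\E\sup_{g,u}\bigg\{\sum_{i=1}^n\xi_i\bar P(\tilde x_i)-\theta\sum_{i=1}^n\bar Q(\tilde x_i)-\frac{8\tau}\theta|u|_2^2\bigg\}.
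\]
The functions $\phi_k/(2\sqrt{\rho_0})$ take values in $[-1,1]$, and $v/(2\sqrt{\rho_0})$ has squared norm at most $\tau$. Lemma~\ref{lem:signs} therefore applies conditionally on the $\tilde x_i$. By Markov's inequality, with probability at least $\frac34$,
\[
\Phi^+(\hat\mu)+\Phi^-(\hat\mu)\le\Delta:=\frac{C\kappa\log n}{\theta^3n},
\]
and hence, for all $g$ and $u$,
\begin{equation}\label{eq:B}
|(\hat\mu-\mu)(g^2+2gh)|\le\theta(\hat\mu+\mu)(g^2+h^2)+\alpha|u|_2^2+\Delta .
\end{equation}

With probability at least $\frac12$, both \eqref{eq:A} and \eqref{eq:B} hold. The case $u=0$ of \eqref{eq:B} gives $\hat\mu(g^2)\le3\mu(g^2)+2\Delta$, and \eqref{eq:A} gives $\hat\mu(h^2)\le2\mu(h^2)+\alpha|u|_2^2$. We insert these two bounds in \eqref{eq:B} and add \eqref{eq:A} to arrive at
\[
\big|(\hat\mu-\mu)\big((h+g)^2\big)\big|\le4\theta\,\mu(g^2+h^2)+3\alpha|u|_2^2+2\Delta.\qedhere
\]
\end{proof}

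\subsection{Proof of Theorem~\ref{thm:two-sided}}

We discard the functions $b_k$ that vanish identically and rescale so that $T_a=T=1$. Then $\nu_k:=\|b_k\|_\infty^p$ defines a probability vector. Put $\psi_k=b_k/\|b_k\|_\infty$. We apply Proposition~\ref{prop:sum} with the following data.
\begin{itemize}
\item The coordinates of $v$ are the real and imaginary parts of all $a_j$ and all $\sqrt{\nu_k}\,\psi_k$. Thus $1\le\tau\le2$.
\item The class $\mathcal G$ is generated by the functions $\phi_{k,l}=\operatorname{Re}(\mathrm i^l\psi_k)$, $0\le l\le3$, each with reference mass $\nu_k/8$, and by the zero function, with reference mass $\frac12$.
\item The parameters are $\theta=\eps/12$ and $\kappa=p+\log(8\Lambda)$.
\end{itemize}
As $L\ge4$ and $p\ge2$, we have $\kappa\le3(p+\log L)$, that is, $\kappa L\le3\Lambda$. Fix an outcome for which the conclusion of the proposition holds.

By homogeneity and continuity, it suffices to prove \eqref{eq:two-sided} for $|c|_q=1$. Define $y_k\in\C$ by $c_kb_k=\nu_ky_k\psi_k$. Since $p+q=pq$, we have $\sum_k\nu_k|y_k|^q=|c|_q^q=1$. With the threshold $R=\Lambda^{1/q}$, we split $f=h+g$, where
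\[
h=h_u+\sum_{|y_k|\le R}\nu_ky_k\psi_k\qquad\text{and}\qquad g=\sum_{|y_k|>R}\nu_ky_k\psi_k .
\]
By the definition of $[c]$,
\begin{equation}\label{eq:L2parts}
\|h\|_2^2+\|g\|_2^2\le2\|h_u\|_2^2+3[c]^2 .
\end{equation}

\emph{Small coefficients.} Both $\operatorname{Re}h$ and $\operatorname{Im}h$ have the form $\tilde u^\top v$ with
\begin{equation}\label{eq:small}
|\tilde u|_2^2=|u|_2^2+\sum_{|y_k|\le R}\nu_k|y_k|^2\le|u|_2^2+R^{2-q}=|u|_2^2+\Lambda^\gamma .
\end{equation}

\emph{Large coefficients.} Let $\beta=2R^{1-q}$. Write $y_k=\sum_ly_{k,l}\,\mathrm i^l$ with $0\le y_{k,l}\le|y_k|$ and $\sum_ly_{k,l}\le2|y_k|$. Put $\pi_{k,l}=\nu_ky_{k,l}/\beta$ if $|y_k|>R$, and $\pi_{k,l}=0$ otherwise. Then $\operatorname{Re}g=\beta\sum_{k,l}\pi_{k,l}\phi_{k,l}$, and
\[
\sum_{k,l}\pi_{k,l}\le\sum_{k,l}\pi_{k,l}\Big(\frac{|y_k|}R\Big)^{q-1}\le\sum_k\nu_k|y_k|^q=1 .
\]
We give the remaining mass to the zero function. The ratio of $\pi_{k,l}$ to its reference mass is at most $4\Lambda|y_k|/R$. Using $\log x\le x^{q-1}/(q-1)$, we see that the relative entropy of $\pi$ is at most
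\[
\log2+\log(4\Lambda)+\sum_{|y_k|>R}\sum_l\pi_{k,l}\log\frac{|y_k|}R\le\log(8\Lambda)+\frac1{q-1}\le\kappa .
\]
Hence $\operatorname{Re}g\in\beta\mathcal G$, and the same holds for $\operatorname{Im}g=\operatorname{Re}(-\mathrm ig)$. Moreover,
\begin{equation}\label{eq:large}
\beta^2\,\frac{\kappa\log n}{\theta^2}\le C\Lambda^{2/q-2}\,\kappa L\le C\Lambda^\gamma .
\end{equation}

We apply Proposition~\ref{prop:sum} to $\operatorname{Re}f$ and to $\operatorname{Im}f$ and add the results. Together with \eqref{eq:L2parts}, \eqref{eq:small} and \eqref{eq:large}, this gives \eqref{eq:two-sided}.\qed

\begin{remark}
For $2\le q<\infty$, the same normalization gives $\sum_k\nu_k|y_k|^2\le1$. All coefficients can then be put into $h$, and Lemma~\ref{lem:barrier} gives \eqref{eq:two-sided} without the factor $\Lambda^\gamma$. So, among all $1<q<\infty$, the logarithm is absent exactly when $q\ge2$.
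\end{remark}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:lower-recovery}}

A \emph{box} in a product of $d$ sets is a product of $d$ two-element subsets. As in Bourgain's example from Remark~\ref{rem:characters}, we use that every dense set contains a large cube. We replace the full Walsh system by a chaos in order to make $\lambda$ small.

\begin{lemma}
\label{lem:chaos}
Let $D=D_1\times\dots\times D_d$ be finite, with the uniform measure. There is a family $b$ of functions of constant modulus with $T=1$ and $\lambda\le(p-1)^d/|D|$, such that the indicator of any point has the form $f_c$ with $|c|_q=1$, and the indicator of any box has the form $f_c$ with $|c|_q=2^{d/p}$.
\end{lemma}

\begin{proof}
Equip $\Omega=\prod_j\{\pm1\}^{D_j}$ with the uniform probability. The functions $\chi_x(\omega)=\prod_j\omega_j(x_j)$, $x\in D$, are orthonormal on $\Omega$. We take $\II=\Omega$ and $b_\omega(x)=|\Omega|^{-1/p}\chi_x(\omega)$, so that $T=1$. Writing $c_\omega=|\Omega|^{-1/q}\Gamma(\omega)$, we have
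\[
|c|_q=\|\Gamma\|_{L_q(\Omega)}\qquad\text{and}\qquad f_c(x)=\E\,\Gamma\chi_x .
\]
By H\"older's inequality and \eqref{f:Bonami},
\[
\sum_x|f_c(x)|^2=\E\Big[\Gamma\sum_x\overline{f_c(x)}\chi_x\Big]\le|c|_q\,(p-1)^{d/2}\Big(\sum_x|f_c(x)|^2\Big)^{1/2},
\]
which bounds $\lambda$. The indicator of a set $Q$ corresponds to $\Gamma=\sum_{x\in Q}\chi_x$. For a point, $|\Gamma|=1$. For a box $\prod_j\{x_j,x_j'\}$, we get $\Gamma=\prod_j(\omega_j(x_j)+\omega_j(x_j'))$, whose modulus is $2^d$ with probability $2^{-d}$ and zero otherwise.
\end{proof}

The next lemma is a version of the box theorem of Erd\H os~\cite{Erd}.

\begin{lemma}
\label{lem:box}
Let $E\ge2$, and let $Y_1,\dots,Y_d$ be finite sets with $|Y_j|\ge E^{2^{j-1}}$. Then every $S\subset Y_1\times\dots\times Y_d$ of density $\delta\ge2/E$ contains a box.
\end{lemma}

\begin{proof}
For $d=1$, the set has at least two elements. For $d>1$, let $S_y$ be the section of $S$ at $y\in Y_1$. By the Cauchy--Schwarz inequality, the mean density of $S_y\cap S_{y'}$ over all pairs $(y,y')$ is at least $\delta^2$. The pairs with $y=y'$ contribute $\delta/|Y_1|\le\delta^2/2$ to this mean. So $S_y\cap S_{y'}$ has density at least $\delta^2/2\ge2/E^2$ for some $y\ne y'$. Induction, with $E^2$ in place of $E$, finishes the proof.
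\end{proof}

Both theorems use the same example. Fix $r\in\N$, a large integer $N$, and $z=\lceil2(p-1)\rceil$. Let $d$ be the largest integer such that
\[
E^{2^d}\le N,\qquad\text{where}\quad E=8\,(2z)^{4rd}.
\]
Then $2^d\le\log N$, and the maximality of $d$ gives
\begin{equation}\label{eq:d}
2^d\ge\frac1{C_{q,r}}\,\frac{\log N}{\log\log N}.
\end{equation}
Choose sets with $|Y_j|=E^{2^{j-1}}$ for $j<d$ and $|Y_d|=\lfloor N/\prod_{j<d}|Y_j|\rfloor$. Their product $Y$ satisfies the assumption of Lemma~\ref{lem:box}, and $N/2\le|Y|\le N$.

We apply Lemma~\ref{lem:chaos} with $D_j=Y_j\times\{1,\dots,z\}$, and identify $D$ with $Y\times Z$, where $Z=\{1,\dots,z\}^d$. Then
\[
T=1\qquad\text{and}\qquad\lambda\le\frac{(p-1)^d}{z^d|Y|}\le\frac1N .
\]
If $Q$ is a box in $Y$ and $\zeta\in Z$, then $Q\times\{\zeta\}$ is a box in $D$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $N=n$ and $r=1$, so that $M\ge n$ and $M\lambda=1$. By \eqref{eq:d}, it suffices to find $c\ne0$ with
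\[
\sum_iw_i|f_c(x_i)|^2\ge\frac{2^{\gamma d}}{4n}\,|c|_q^2 .
\]
Let $w(x)$ be the total weight placed at $x$. If $w(x)\ge2^d/n$ for some $x$, we take the indicator of $x$.

Otherwise, consider $S=\{x\colon w(x)\ge1/(4n)\}$. It carries weight at least $\frac14$, and so $|S|\ge2^{-d}n/4$. In one of the slices $Y\times\{\zeta\}$, its density is then at least $\frac14(2z)^{-d}\ge2/E$. By Lemma~\ref{lem:box}, $S$ contains a box. Its indicator $f_c$ satisfies
\[
\sum_iw_i|f_c(x_i)|^2\ge\frac{2^d}{4n}=\frac{2^{(1-2/p)d}}{4n}\,|c|_q^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-recovery}]
Take $N=m$, and let $V_m$ consist of the functions on $Y\times Z$ that depend only on the first variable. Given $rm$ points, let $P_y\subset Z$ be the set of those $\zeta$ for which $(y,\zeta)$ is sampled. Since $|Y|\ge m/2$, at least half of all $y$ have $|P_y|\le4r$. The set $Z$ has at most $(z^d+1)^{4r}\le(2z)^{4rd}$ subsets of such size. For one of them, say $P$, the set $\{y\colon P_y=P\}$ has density at least $2/E$, and hence contains a box $Q$.

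The function
\[
f=\one_{Q\times Z}-\sum_{\zeta\in P}\one_{Q\times\{\zeta\}}
\]
vanishes at all the points. Its first term lies in $V_m$, and the rest has the form $f_c$ with $|c|_q\le4r\,2^{d/p}$. For large $m$ we have $z^d\ge8r$, and so
\[
\|f\|_2^2=\frac{2^d}{|Y|}\Big(1-\frac{|P|}{z^d}\Big)\ge\frac{2^d}{2m}.
\]
Thus $f/(4r\,2^{d/p})$ lies in $F$ and has norm at least $2^{d(1/q-1/2)}/(4r\sqrt{2m})$. The claim follows from \eqref{eq:d}.
\end{proof}

\section{Construction of points and weights}
\label{sec:construction}

The proof shows that the following procedure returns points and weights satisfying \eqref{eq:two-sided} with probability at least $\frac12$.

\begin{enumerate}
\item Let $v$ consist of the real and imaginary parts of the functions $T_a^{-1/2}a_j$ and $T^{-p/4}\|b_k\|_\infty^{p/2-1}b_k$. Compute $J=\int vv^\top d\mu$.
\item Set $\theta=\eps/12$ and $B_0^\pm=\frac{64\Tr(J)}{\theta n}I$.
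\item For $i=1,\dots,n$: stop with failure if $\Psi_{i-1}>\theta n/8$. Otherwise draw $x_i$ from the density \eqref{eq:density}, set $w_i=1/(n\rho_i(x_i))$, and update by \eqref{eq:update}.
\end{enumerate}

The threshold $R$, the words and the thinning appear only in the analysis. The exponent $q$ enters the procedure through the scaling in the first step and nowhere else. If $D$ is finite and $v$ has $N$ coordinates, each iteration costs $O(N^3+|D|N^2)$ arithmetic operations.

Unlike the algorithm of~\cite{CDKU}, the procedure does not certify its whole output. The bound \eqref{eq:A} on the Hilbert part holds whenever it does not stop with failure, whereas the bound on the $\ell_q$-class is guaranteed only in probability.

\begin{thebibliography}{99}
\small

\bibitem{AW} K.~S. Azoury and M.~K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, \emph{Mach. Learn.} 43 (2001), 211--246.

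\bibitem{BSS} J. Batson, D.~A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, \emph{SIAM J. Comput.} 41 (2012), 1704--1721.

\bibitem{Bon} A. Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$, \emph{Ann. Inst. Fourier} 20 (1970), 335--402.

\bibitem{Bou} J. Bourgain, An improved estimate in the restricted isometry problem, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, Springer, 2014, 65--70.

\bibitem{BIK1} W. Burstein, A. Iosevich and B. Krause, Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568.

\bibitem{BIK2} W. Burstein, A. Iosevich and B. Krause, A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems, arXiv:2610.39025.

\bibitem{CD} A. Chkifa and M. Dolbeault, Randomized least-squares with minimal oversampling and interpolation in general spaces, \emph{SIAM J. Numer. Anal.} 62 (2024), 1515--1538.

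\bibitem{CDKU} A. Chkifa, M. Dolbeault, D. Krieg and M. Ullrich, Constructive discretization and approximation in reproducing kernel Hilbert spaces, arXiv:2602.18719.

\bibitem{CNW} M.~B. Cohen, J. Nelson and D.~P. Woodruff, Optimal approximate matrix product in terms of stable rank, \emph{Proc. ICALP}, 2016.

\bibitem{DK} F. Dai and E. Kosov, Weighted empirical approximation of $L_p$ norms for $p\in(1,2)$, arXiv:2612.02223.

\bibitem{DKU} M. Dolbeault, D. Krieg and M. Ullrich, A sharp upper bound for sampling numbers in $L_2$, \emph{Appl. Comput. Harmon. Anal.} 63 (2023), 113--134.

\bibitem{Erd} P. Erd\H os, On extremal problems of graphs and generalized graphs, \emph{Israel J. Math.} 2 (1964), 183--190.

\bibitem{GMPT} O. Gu\'edon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, Majorizing measures and proportional subsets of bounded orthonormal systems, \emph{Rev. Mat. Iberoam.} 24 (2008), 1075--1095.

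\bibitem{GR} O. Gu\'edon and M. Rudelson, $L_p$-moments of random vectors via majorizing measures, \emph{Adv. Math.} 208 (2007), 798--823.

\bibitem{HR} I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, \emph{Proc. SODA}, 2016.

\bibitem{LS} Y.~T. Lee and H. Sun, Constructing linear-sized spectral sparsification in almost-linear time, \emph{SIAM J. Comput.} 47 (2018), 2315--2336.

\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, \emph{Proc. COLT}, 2015.

\bibitem{RR} V. Reis and T. Rothvoss, Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147.

\bibitem{Rud} M. Rudelson, Random vectors in the isotropic position, \emph{J. Funct. Anal.} 164 (1999), 60--72.

\bibitem{Tal} M. Talagrand, Selecting a proportion of characters, \emph{Israel J. Math.} 108 (1998), 173--191.

\bibitem{Vov} V. Vovk, Competitive on-line statistics, \emph{Int. Stat. Rev.} 69 (2001), 213--248.

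\end{thebibliography}

\end{document}
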